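\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cone}{\operatorname{cone}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hmu}{\widehat{\boldsymbol{\mu}}}
\newcommand{\hx}{\widehat{\mathbf{x}}}

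\title{Exact Recovery for Cone Collapse through a Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cone Collapse is an algorithm of Nguyen and Pimentel-Alarc\'on \cite{npa} for
computing the extreme rays of the cone generated by nonnegative data. Their
main theorem says that it stops after finitely many iterations and returns
exactly these rays. We give a short proof that examines only the last
iteration and uses a triangle inequality for distances to cones. The proof
covers data of any rank, accounts for the tolerance $\epsilon$, and bounds the
number of iterations by $\lceil\log(\eta\epsilon)/\log(1-\eta)\rceil$, where
$\eta$ is the learning rate. We make explicit two conventions on which the
original argument relies: pruning takes place in every iteration, and
$\epsilon$ is small relative to the data. Examples show that the theorem is
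false without either one.
\end{abstract}

\section{Introduction}

A nonnegative matrix factorization (NMF) writes each data point as a
nonnegative combination of basis vectors, and so encloses the data in a convex
cone. The smallest enclosing cone is the one generated by the data, and it is
described by its extreme rays. Finding these rays is the central step in
separable NMF \cite{agkm,xray}.

Cone Collapse \cite{npa} approaches this cone from the outside. Its generators
begin as the coordinate vectors and drift toward the data mean. Data points
uncovered by the drift become generators, and superfluous generators are
discarded. Theorem~4.4 of \cite{npa} asserts finite termination and exact
recovery. Its proof chooses a spherical cap and a waiting time for each extreme
ray, using three lemmas on the mean, on cosines and on caps, and then follows
a further phase of pruning.

\paragraph{Our approach.}
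We use one quantity, the distance from a point to a cone. Deleting a generator
that lies within $\epsilon$ of the cone of the others raises this distance by
at most $\epsilon$. Once the drifting generators are within $\epsilon$ of the
mean ray, they can therefore be traded for the mean at small cost. Since the
mean is not extreme, every extreme ray must already be among the remaining
generators. One pruning sweep removes everything else.

\paragraph{Contributions.}
\begin{itemize}
\item We give a \textbf{short proof} of the recovery theorem from two lemmas of
a few lines each. It needs no caps, no cosine computation and no assumption on
the data beyond those of \cite{npa}.
\item The same proof gives an \textbf{explicit tolerance and iteration bound}.
\item We show by \textbf{examples} that the two conventions in the abstract are
needed, and we determine what happens at $\epsilon=0$.
\end{itemize}

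\paragraph{Organization.}
After crediting earlier work in Section~\ref{sec:related}, we state the
algorithm in Section~\ref{sec:method} and prove the theorem in
Section~\ref{sec:theory}. Section~\ref{sec:examples}, on which the proof does
not depend, treats the boundary cases, and Section~\ref{sec:conclusion} sums
up. The two lemmas are proved in the Appendix.

\section{Related work}\label{sec:related}

\paragraph{The original analysis.}
The only earlier proof known to us is that of \cite{npa}. We keep its outline
(the extreme rays are present, the other columns are removed) and two of its
ideas: the drifting columns approach the mean, and the mean is not extreme.
That proof leaves three points open. It infers convergence from a strict
increase of cosines. It treats drifting columns as members of the data cone,
which they may never enter when the data are rank deficient. It also takes a
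positive residual to exceed $\epsilon$. The argument below settles all three.

\paragraph{Extreme rays of finitely generated cones.}
Finding a minimal generating set by deleting redundant generators goes back at
least to Wets and Witzgall \cite{ww}; see \cite[Algorithm~19]{mw} for the exact
one-pass version. Faster methods include those of Dul\'a, Helgason and
Venugopal \cite{dhv} and of Kumar, Sindhwani and Kambadur \cite{xray}.

\paragraph{Approximate hulls and robust NMF.}
If finitely many points lie within $\epsilon$ of a convex set, so does their
convex hull. This is a basic tool for approximate hulls \cite{bhr}, and
Lemma~\ref{lem:triangle} is an elementary conic analogue. Our gap $\delta$ is a
variant of the robustly simplicial parameter of Arora, Ge, Kannan and Moitra
\cite{agkm} and the robustly conical parameter of Gillis \cite{gillis}.

\section{Method}\label{sec:method}

\subsection{The data cone}

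Let $\bX^\top=[\bx_1,\dots,\bx_m]\in\R_+^{n\times m}$ have nonzero columns with
mean $\boldsymbol{\mu}$. Norms are Euclidean, and $\widehat{\ba}=\ba/\|\ba\|$.
Put
\[
D=\{\hx_1,\dots,\hx_m\},\qquad K=\cone(\bX^\top)=\cone(D).
\]
A ray of $K$ is \emph{extreme} if a sum of vectors of $K$ lies on it only when
every summand does. Let $E$ be the set of unit vectors on extreme rays (the
normalized columns of $\bU^\star$ in \cite{npa}). As in \cite{npa}, we assume
$c=|E|\ge2$. We use two textbook facts \cite[\S\S18--19]{rock}: a finitely
generated cone is closed, and if it contains no line it is generated by its
extreme rays. Thus $K=\cone(E)$.

For a finite list $A$ of vectors, write
\[
d(\bx,A)=\min\{\|\bx-\bp\|:\bp\in\cone(A)\},
\]
with $\cone(\emptyset)=\{\mathbf 0\}$. By definition, $\bu\in E$ is not a
nonnegative combination of other unit vectors of $K$. In particular
$E\subseteq D$. Also $\hmu\notin E$, since otherwise every $\bx_i$ would lie on
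the ray of $\hmu$ and $c$ would be $1$. Hence every such data set has a
positive \emph{gap}
\begin{equation}\label{eq:gap}
\delta:=\min_{\bu\in E}\ d\big(\bu,\ (D\setminus\{\bu\})\cup\{\hmu\}\big)>0 .
\end{equation}

\subsection{Cone Collapse algorithm}

Algorithm~\ref{alg:cc} restates the method of \cite{npa}, with its nonnegative
least-squares residuals written as distances. We treat $\bU$ as a list of
columns, possibly with repetitions. A \emph{sweep} visits each column $\bv$
once, in any order, and deletes it if $d(\bv,\bU-\bv)\le\epsilon$, where
$\bU-\bv$ is the current list without that column.

\begin{algorithm}[ht]
\caption{Cone Collapse \cite{npa}}\label{alg:cc}
\begin{algorithmic}[1]
\Require Data $\bx_1,\dots,\bx_m$, learning rate $\eta\in(0,1)$, tolerance $\epsilon$.
\State $\bU\gets[\be_1,\dots,\be_n]$
\Repeat
  \State Replace each column $\bv\notin D$ by the unit vector along
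         $(1-\eta)\bv+\eta\hmu$ \Comment{\emph{Tilt}}
  \State $I\gets\{i: d(\hx_i,\bU)>\epsilon\}$\label{line:test}
  \For{$i\in I$}
     \State Append $\hx_i$ to $\bU$, then sweep
  \EndFor
  \State Sweep \Comment{\emph{Closing sweep}}\label{line:sweep}
\Until{every column of $\bU$ belongs to $D$}
\State \Return $\bU$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Discussion:}
\begin{itemize}
\item Line~\ref{line:sweep} is absent from the pseudocode printed in
\cite{npa}, which sweeps only after appending a point. The prose description
and the proof there do let pruning run in every iteration, and we follow them.
The line matters only when $I=\emptyset$, because a repeated sweep deletes
nothing. Without it the loop can run forever (Section~\ref{sec:examples});
Remark~\ref{rem:printed} says what remains true.
\item No range for $\epsilon$ is stated in \cite{npa}. No fixed $\epsilon$
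works for all data (Section~\ref{sec:examples}), so we prove the theorem for
every data set and all sufficiently small $\epsilon>0$.
\end{itemize}

\section{Theoretical justification}\label{sec:theory}

Let $\bU^{(t)}$ be the list after $t$ iterations. All its columns are
nonnegative unit vectors. Following \cite{npa}, call a column \emph{frozen} if
it belongs to $D$ and \emph{free} otherwise.

\begin{lemma}[triangle inequality for cones]\label{lem:triangle}
If $\bx$, $\bv$ and the members of $A$ are nonnegative unit vectors, then
\[
d(\bx,A)\le d(\bx,A\cup\{\bv\})+d(\bv,A).
\]
\end{lemma}

\begin{lemma}[free columns approach the mean ray]\label{lem:free}
Every free column $\bv$ of $\bU^{(t)}$, $t\ge1$, satisfies
\[
d(\bv,\{\hmu\})\le(1-\eta)^t/\eta .
\]
\end{lemma}

Both are proved in the Appendix. The first bounds the cost of deleting a
column. The second makes the free columns cheap to delete once the mean is
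available as a generator.

\begin{theorem}\label{thm:main}
Let $\eta\in(0,1)$ and $0<\epsilon<\delta/(m+n+1)$. Then
Algorithm~\ref{alg:cc} stops after
\[
T\le T_0:=\left\lceil\frac{\log(\eta\epsilon)}{\log(1-\eta)}\right\rceil
\]
iterations, and the columns of $\bU^{(T)}$ are the $c$ vectors of $E$, each
occurring once. In particular,
$\cone(\bU^{(T)})=\cone(\bX^\top)=\cone(\bU^\star)$.
\end{theorem}

\begin{proof}
Let $T$ be the iteration at which the algorithm stops, or $T_0$ if it has not
stopped earlier. Then
\begin{equation}\label{eq:near}
d(\bv,\{\hmu\})\le\epsilon\qquad\text{for every free column $\bv$ of }\bU^{(T)},
\end{equation}
vacuously in the first case and by Lemma~\ref{lem:free} in the second.

\medskip\noindent\textbf{Every extreme ray is present.}
Let $V$ list the columns present at line~\ref{line:test} of iteration $T$,
together with those appended in that iteration. Each initial column and each
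data point accounts for at most one member of $V$, since an appended column
never moves and a point present at line~\ref{line:test} is not appended. So
$|V|\le m+n$.

Fix $\bu\in E\subseteq D$. Either $\bu$ is within $\epsilon$ of the cone at
line~\ref{line:test} or it is appended, so $d(\bu,V)\le\epsilon$. Adjoin $\hmu$
to $V$ as an extra member. Now delete the columns that the algorithm deleted in
iteration $T$, in the same order, and then the free columns of $\bU^{(T)}$.
Each deleted column is within $\epsilon$ of the cone of what remains. For the
first kind, this is because the columns it was tested against remain; for the
second, it is \eqref{eq:near}. We are left with $\hmu$ and the frozen columns
$F\subseteq D$ of $\bU^{(T)}$. Applying Lemma~\ref{lem:triangle} to each
deletion gives
\[
d(\bu,F\cup\{\hmu\})\le(m+n+1)\,\epsilon<\delta .
\]
By \eqref{eq:gap}, this forces $\bu\in F$.

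\medskip\noindent\textbf{Nothing else is present.}
Choose one copy of each vector of $E$ in $\bU^{(T)}$. These $c$ columns
generate $K$ and were present throughout the closing sweep. Any further column
of $\bU^{(T)}$ would be within $\epsilon$ of $K$, because it lies in $D$ or
satisfies \eqref{eq:near}, and so that sweep would have deleted it. Hence
$\bU^{(T)}$ lists exactly $E$. As $E\subseteq D$, the algorithm stops at
iteration $T$.
\end{proof}

\begin{remark}\label{rem:printed}
The proof uses line~\ref{line:sweep} only in iteration $T$. So the pseudocode
as printed in \cite{npa} also yields exactly $E$, if it is run until it stops
or completes $T_0$ iterations and is then swept once.
\end{remark}

\section{Examples and boundary cases}\label{sec:examples}

\paragraph{The closing sweep is needed.}
Omit line~\ref{line:sweep}, and take $\eta=1/4$, any $0\le\epsilon\le1/8$, and
\[
\bx_1=(2,0,0),\qquad \bx_2=(0,1,0),\qquad \bx_3=(0,1,1).
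\]
Then $\hmu=(2,2,1)/3$. The first tilt fixes $\be_1$ and $\be_2$ and sends
$\be_3$ to $\bv=(1,1,5)/\sqrt{27}$. For each
$\bz\in\{\be_1,\be_2,\hx_3,\bv\}$, the vector $\bh$ below has nonpositive inner
product with the other three. The distance from $\bz$ to their cone is
therefore at least $\langle\widehat{\bh},\bz\rangle>1/8$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$\bz$ & $\be_1$ & $\be_2$ & $\hx_3$ & $\bv$\\
\midrule
$\bh$ & $(5,0,-1)$ & $(0,1,-1)$ & $(-5,0,1)$ & $(0,-1,1)$\\
$\langle\widehat{\bh},\bz\rangle$ & $5/\sqrt{26}$ & $1/\sqrt2$ & $1/\sqrt{52}$ & $4/\sqrt{54}$\\
\bottomrule
\end{tabular}
\end{center}
Thus $\hx_3$ is appended and nothing is deleted. From then on every data
direction is a column, so nothing is appended and no sweep occurs. The free
column keeps three positive entries, while each data point has a zero entry.
The loop never ends.

\paragraph{The tolerance must depend on the data.}
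Given $\epsilon>0$, take $\bx_1=(1,1)$ and $\bx_2=(1,1+\epsilon)$. Both span
extreme rays, but $d(\hx_2,\{\hx_1\})\le\epsilon$. No sweep leaves both, so
Algorithm~\ref{alg:cc} cannot return $E$.

\paragraph{Zero tolerance.}
With exact tests, the rank of the data decides the outcome.

\begin{proposition}
For $\epsilon=0$, Algorithm~\ref{alg:cc} stops if and only if $\rank\bX=n$, and
it then returns exactly $E$.
\end{proposition}

\begin{proof}
Deletions now preserve the cone, so $K\subseteq\cone(\bU^{(t)})$ for all $t$.
Suppose $\rank\bX=n$. Then $\hmu$, a strictly positive combination of a
spanning set, is interior to $K$. By Lemma~\ref{lem:free} or by the stopping
rule, some $\bU^{(T)}$ with $T\ge1$ has all its columns in $K$. These columns
generate $K$, so they include $E$, and the closing sweep has left no others.
The algorithm stops there.

Conversely, before any tilt we have $\hmu=\bU\ba$ with $\ba\ge0$. Up to column
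scaling, the tilt replaces $\bU$ by
$\bU+\hmu\bb^\top=\bU(\mathbf I+\ba\bb^\top)$ with $\bb\ge0$, and
$\det(\mathbf I+\ba\bb^\top)=1+\bb^\top\ba>0$. No step lowers the rank of
$\bU$, so it stays $n$. Stopping therefore requires $D$ to span $\R^n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Termination and exact recovery for Cone Collapse both follow from counting the
deletions in a single iteration. The data enter only through the admissible
range of $\epsilon$. For the values $\eta=0.25$ and $\epsilon=10^{-8}$ used in
\cite{npa}, at most $69$ iterations are needed whenever
$\delta>(m+n+1)10^{-8}$. Like the original, our analysis assumes that the
least-squares problems are solved exactly, and it concerns the cone of the
observed data. We have not tried to optimize the factor $m+n+1$.

\appendix

\section{Proof for Lemma \ref{lem:triangle}}
Let $\bp=\lambda\bv+\ba$, with $\lambda\ge0$ and $\ba\in\cone(A)$, be the point
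of $\cone(A\cup\{\bv\})$ nearest to $\bx$. Rescaling $\bp$ cannot bring it
nearer, so $\bx-\bp\perp\bp$ and $\|\bp\|\le\|\bx\|=1$. Since
$0\le\lambda\bv\le\bp$ entrywise, $\lambda\le1$. If $\bq$ is the point of
$\cone(A)$ nearest to $\bv$, then
\[
d(\bx,A)\le\|\bx-(\lambda\bq+\ba)\|\le\|\bx-\bp\|+\lambda\|\bv-\bq\|
\le d(\bx,A\cup\{\bv\})+d(\bv,A).\qquad\square
\]

\section{Proof for Lemma \ref{lem:free}}
Appended columns are frozen and frozen columns never move, so $\bv$ is some
$\be_k$ tilted $t$ times. After $j$ tilts this column is the unit vector along
$\bw_j=\be_k+s_j\hmu$, where
\[
s_0=0,\qquad s_{j+1}=s_j+\frac{\eta}{1-\eta}\,\|\bw_j\| .
\]
Thus $s_1=\eta/(1-\eta)$. Nonnegativity gives $\|\bw_j\|\ge s_j$, so
$s_{j+1}\ge s_j/(1-\eta)$ and $s_t\ge\eta/(1-\eta)^t$. Therefore
\[
d(\bv,\{\hmu\})\le\frac{\|\bw_t-s_t\hmu\|}{\|\bw_t\|}\le\frac1{s_t}
\le\frac{(1-\eta)^t}{\eta}.\qquad\square
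\]

\end{document}
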